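# The Minimax Budget Rate of Sample Average Approximation in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample average approximation spends a computing budget $c=nm$ on $n$ iterations of an optimization algorithm applied to one fixed sample of size $m$. We consider convex Lipschitz stochastic programs on the Euclidean unit ball of $\mathbb R^d$, and algorithms that see only values and subgradients of the sample average. We determine, up to logarithmic factors, the smallest worst-case expected optimality gap in the original program over all allocations and all such algorithms, randomized ones included. It is $(d/c)^{1/2}$ for $d\le c^{1/2}$, $(\sqrt d/c)^{1/3}$ for $c^{1/2}\le d\le c$, and $c^{-1/6}$ for $d\ge c$. For algorithms whose iterates stay in the span of the observed subgradients, the corresponding rate is $\min\{(d/c)^{1/2},c^{-1/6}\}$. These algorithms are therefore suboptimal inside the middle regime, where a subgradient method with injected noise attains the best rate.

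## 1 Introduction

Sample average approximation (SAA) replaces the expectation in a stochastic program by an average over $m$ scenarios and passes the result to an optimization algorithm; see Chapter 5 of [19]. Each iteration evaluates every scenario, so $n$ iterations cost about $nm$. A user with budget $c$ must choose $n$, $m$, and the algorithm.

Royset and Szechtman [16] study this choice for a fixed program and a given algorithm, as $c\to\infty$. When the optimization error is of order $n^{-p}$, their policy estimates the optimal value at rate $c^{-p/(2p+1)}$. For the subgradient method this is $c^{-1/4}$. Their analysis leaves open how good a decision the budget can buy when the algorithm is also chosen optimally and the dimension is not negligible.

This paper answers that question for convex Lipschitz programs on the Euclidean unit ball. We keep the cost model of [16], with one sample that the algorithm accesses only through its average. We do not treat schemes that vary the sample [14, 15] or use individual scenarios. Stochastic approximation is such a scheme and attains $c^{-1/2}$ [12]. Our results thus measure the price of separating sampling from optimization.

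Good solutions of the sample average problem can be poor for the original program [18, 8]. Ruling this out at accuracy $\varepsilon$ takes about $d/\varepsilon+1/\varepsilon^2$ scenarios [6]. Regularization or short steps reduce the requirement to order $\varepsilon^{-2}$ scenarios, using order $\varepsilon^{-4}$ iterations [18, 2].

The closest earlier result is due to Amir, Carmon, Koren, and Livni [1]. They show that every algorithm in our model needs order $\varepsilon^{-4}$ iterations when the dimension is exponential in the sample size. The lower bounds in polynomial dimension in [17, 10, 5] concern gradient descent or minimizers of the sample average. To our knowledge, the best budget lower bound for arbitrary algorithms in polynomial dimension has been $\min\{(d/c)^{1/2},c^{-1/4}\}$, which comes from the classical sampling and optimization bounds.

We obtain the following minimax rates and policies that attain them. Logarithmic factors are omitted.

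| Dimension | Optimality gap | $n$ | $m$ | Algorithm |
|---|---|---|---|---|
| $d\le c^{1/2}$ | $(d/c)^{1/2}$ | $d$ | $c/d$ | regularized center of gravity |
| $c^{1/2}\le d\le c$ | $(\sqrt d/c)^{1/3}$ | $(c^2/d)^{1/3}$ | $(cd)^{1/3}$ | subgradient with noise |
| $d\ge c$ | $c^{-1/6}$ | $c^{2/3}$ | $c^{1/3}$ | regularized subgradient |

The first row and the upper bound in the last row follow from known results. Our main contribution is the lower bound that matches the last two rows. We also prove the upper bound in the middle row and find the minimax rate of algorithms confined to the span of their subgradients.

Section 2 states the problem, and Section 3 analyzes the three policies. Section 4 constructs a family of difficult programs. Sections 5 and 6 use it for arbitrary algorithms and span algorithms, respectively.

## 2 Problem Statement and Assumptions

Let $X$ be the Euclidean unit ball of $\mathbb R^d$. We consider the stochastic program
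$$\mathbf P:\quad \min_{x\in X} f(x),\qquad f(x)=\mathbb E[F(x,\omega)],$$
with optimal value $f^*$.

**Assumption 1** *For every $\omega$, the function $F(\cdot,\omega):\mathbb R^d\to\mathbb R$ is convex and 1-Lipschitz. Each $F(x,\cdot)$ is integrable, and $G(x,\omega)\in\partial_xF(x,\omega)$ is a jointly measurable selection.*

An *instance* consists of $F$, $G$, and the distribution of $\omega$. For independent scenarios $\omega^1,\dots,\omega^m$, let
$$f_m(x)=\frac1m\sum_{i=1}^mF(x,\omega^i),\qquad G_m(x)=\frac1m\sum_{i=1}^mG(x,\omega^i).$$

**Assumption 2** *The positive integers $n,m$ are fixed in advance. In iteration $j=1,\dots,n$, the algorithm queries $x^j\in\mathbb R^d$ and receives $f_m(x^j)$ and $G_m(x^j)$. It then returns $x^{n+1}\in X$. Each $x^j$ is a measurable function of the earlier answers and an independent random seed, defined for all answer sequences. The computational effort is $nm$.*

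A *span algorithm* always chooses $x^j$, for $j\le n+1$, in the linear span of the earlier subgradient answers. Examples are projected subgradient, momentum, and proximal bundle methods started at the origin.

Define
$$\mathcal E(n,m,d)=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\mathbb E[f(x^{n+1})-f^*],\qquad \mathcal E(c,d)=\min_{nm\le c}\mathcal E(n,m,d).$$
Define $\mathcal E_{\rm span}$ in the same way using only span algorithms. The relevant rates are
$$r(c,d)=\min\Big\{\Big(\frac dc\Big)^{1/2},\Big(\frac{\sqrt d}c\Big)^{1/3},c^{-1/6}\Big\},\qquad r_{\rm span}(c,d)=\min\Big\{\Big(\frac dc\Big)^{1/2},c^{-1/6}\Big\}.$$
Throughout, $c\ge2$, logarithms are natural, and $C$ denotes a universal constant that may change between occurrences.

The next bounds are classical [13]. The argument for the second is from [9].

**Proposition 1** *Under Assumptions 1 and 2, $\mathcal E(n,m,d)\ge1/(8\sqrt m)$. If $d\ge4(n+1)$, then also $\mathcal E(n,m,d)\ge1/(4\sqrt{n+1})$.*

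**Proof.** Let $F(x,\omega)=\omega x_1$, where $\omega\in\{-1,1\}$ has mean $\beta$ or $-\beta$ and $\beta=1/(4\sqrt m)$. By Pinsker's inequality, the two sample distributions have total variation distance at most $1/2$. The two expected gaps therefore sum to at least $\beta$.

Next let $k=4(n+1)$ and $F(x,\omega)=\max_{a\le k}\sigma_ax_a$, with independent uniform signs $\sigma_a$ fixed before the run. Then $f^*=-k^{-1/2}$. To select a maximizer, scan the coordinates by decreasing $|x_a|$. Stop at the first with $\sigma_ax_a\ge0$, or at the last one.

Each scan examines at most two new signs in expectation. Counting the output as a query, all $k$ signs are examined with probability at most $1/2$. Otherwise, the output has nonnegative value. □

## 3 Three Allocation Policies

In low and high dimension, we apply a standard algorithm to
$$\varphi_m(x)=f_m(x)+\|x\|^2/(2\sqrt m).$$
The minimizer of $\varphi_m$ is a good decision, but it must be located accurately.

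In intermediate dimension, it is cheaper to enlarge the sample and conceal each scenario by noise. The *noisy subgradient method* sets $x^1=0$ and
$$x^{j+1}=\Pi_X\big(x^j-n^{-1/2}(G_m(x^j)+\xi^j)\big),\qquad j<n,$$
where $\Pi_X$ is the projection onto $X$ and the $\xi^j\sim N(0,I/d)$ are independent. It returns the average $\bar x$ of $x^1,\dots,x^n$.

Such methods come from private optimization [3]. Our analysis combines the change of measure in [11] with the nonnegative remainder used in [6].

**Theorem 1** *Under Assumptions 1 and 2, the following bounds hold for the expected optimality gap.*

*(i) With $n=\lceil4d\log c\rceil$ and $m=\lfloor c/n\rfloor$, the center-of-gravity method applied to $\varphi_m$ attains $C(d\log c/c)^{1/2}$.*

*(ii) Suppose $d\ge\sqrt c$. With $n=\lfloor(c^2/(4d\log(3c)))^{1/3}\rfloor$ and $m=\lfloor c/n\rfloor$, the noisy subgradient method attains $C(d\log c)^{1/6}c^{-1/3}$.*

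*(iii) With $m=\lfloor c^{1/3}\rfloor$ and $n=m^2$, the projected subgradient method for strongly convex functions, applied to $\varphi_m$, attains $Cc^{-1/6}$.*

*If a formula gives $n=0$ or $m=0$, take $n=m=1$ and return the origin. Consequently,*
$$\mathcal E(c,d)\le C\,r(c,d)\sqrt{\log c},\qquad \mathcal E_{\rm span}(c,d)\le C\,r_{\rm span}(c,d)\sqrt{\log c}.$$

**Proof.** In the exceptional cases, the stated rate is bounded below by a positive constant and the gap is at most one. We may therefore assume $n,m\ge1$.

We start with the stability argument of [18]. Let $x_m$ minimize $\varphi_m$ on $X$. Replacing one scenario changes $\varphi_m$ by a $(2/m)$-Lipschitz function. By strong convexity, it moves $x_m$ by at most $2/\sqrt m$. Hence
$$\mathbb Ef(x_m)\le\mathbb Ef_m(x_m)+2/\sqrt m\le f^*+3/\sqrt m.$$
A point of $X$ with $\varphi_m$-error at most $8m^{-3/2}$ lies within $4/\sqrt m$ of $x_m$. Its expected gap is thus at most $7/\sqrt m$.

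The function $\varphi_m$ is 2-Lipschitz on $X$, is $m^{-1/2}$-strongly convex, and varies by at most 3 on $X$. We use two standard bounds [4, Theorems 2.1 and 3.9]:

- The best of $n$ center-of-gravity iterates has error at most $3(1-1/e)^{n/d}$.
- The projected subgradient method with steps $2\sqrt m/(j+1)$ and averaging weights proportional to $j$ has error at most $8\sqrt m/(n+1)$.

These give (i) and (iii). Both methods are span algorithms when started at the origin. For the first, reflection symmetry shows that the centroid of a ball cut by halfspaces lies in the span of their normals.

For (ii), let $x^*$ solve $\mathbf P$. Subdifferentiation and expectation commute for finite convex expectations [19, Chapter 7]. Thus there are measurable $g(\omega)\in\partial_xF(x^*,\omega)$ whose mean $\bar g$ satisfies $\langle\bar g,x-x^*\rangle\ge0$ on $X$. Put
$$\Delta(x,\omega)=F(x,\omega)-F(x^*,\omega)-\langle g(\omega)-\bar g,x-x^*\rangle.$$
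On $X$, we have $0\le\Delta\le6$ and $\mathbb E\Delta(x,\omega)=f(x)-f^*$.

Given the sample and the past, each noisy subgradient is unbiased and has second moment at most 2. Telescoping $\|x^j-x^*\|^2$ gives $\mathbb E[f_m(\bar x)-f_m(x^*)]\le2/\sqrt n$. Moreover, $\mathbb E\|m^{-1}\sum_ig(\omega^i)-\bar g\|\le m^{-1/2}$. By symmetry among the scenarios,
$$\mathbb E\Delta(\bar x,\omega^1)\le\beta:=2/\sqrt n+2/\sqrt m.$$

Now replace $\omega^1$ by an independent copy. Given both samples, let $Z$ be the likelihood ratio of the noisy subgradient sequence under the new sample relative to the old one. Given the past, the two Gaussian means differ by at most $2/m$. Integrating one step at a time gives, for $\alpha>1$,
$$\mathbb EZ^\alpha\le\exp\big(2\alpha(\alpha-1)nd/m^2\big).$$

Take $\alpha=\log(3n)$. The policy ensures $m^2\ge c^2/(4n^2)\ge nd\alpha$. The output for the new sample is independent of $\omega^1$, so Hölder's inequality yields
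$$\mathbb Ef(\bar x)-f^*=\mathbb E[Z\Delta(\bar x,\omega^1)]\le e^2\beta(6/\beta)^{1/\alpha}\le e^3\beta.$$
Since $d\ge\sqrt c$, we have $m\ge n$, and (ii) follows.

Finally, the first term of $r(c,d)$ is the smallest when $d<\sqrt c$. The three parts therefore imply the last assertion. □

## 4 A Family of Difficult Stochastic Programs

The construction uses three earlier ideas: penalties that the sample misses [18, 8], encoding the sample in the iterate [17, 10], and subgradients that mix a useful direction with sample-dependent ones [1]. We arrange them in independent blocks that compete for the algorithm's iterations.

Let $C_0$ be a sufficiently large universal constant. Suppose that $\varepsilon>0$ satisfies
$$C_0\varepsilon^{-2}\le n\le\varepsilon^{-4},\qquad m\ge C_0\varepsilon^{-2}.\tag{1}$$
Set $\delta=10^{-3}$, $L=10\log(nm)$, $M=100m^2$, and
$$B=\Big\lceil\frac1{n\varepsilon^4}\Big\rceil,\qquad J=\Big\lceil\frac{10n}B\Big\rceil,\qquad \gamma=\frac{J^{-1/4}}{10},\qquad w=\frac mB.$$
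Here $B$ is the number of blocks, $J$ is an iteration allowance per block, and $w$ is the expected sample size per block.

We have $5(n\varepsilon^2)^2\le J\le11(n\varepsilon^2)^2$ and $JB^2\le22\varepsilon^{-4}$. Therefore
$$\gamma/\sqrt B\ge\varepsilon/22,\qquad \gamma^{-2}\le340n\varepsilon^2.\tag{2}$$
Condition (1) implies $n,m\ge C_0$. For large $C_0$, it also gives
$$\gamma\le10^{-5},\qquad w\gamma^2\ge8/\delta^2,\qquad J\le w/\gamma^2\le w^2.\tag{3}$$

Write $x=(x_1,\dots,x_B)$, where $x_b=(y_b,z_b)\in\mathbb R^D\times\mathbb R^D$. We choose $D$ later and ignore any coordinates beyond the first $2BD$.

A *label* is a set $S\subset\{1,\dots,M\}$ with $w/2\le|S|\le2w$. There are at most $(M+1)^{2w}\le e^{wL}$ labels. Each block has its own *data* in $\mathbb R^D$, whose block index we suppress:

- vectors $\mu,\zeta_1,\dots,\zeta_M$, and $\kappa$;
- for each label $S$, a positive multiple $q_S$ of $\sum_{i\in S}(\mu+\zeta_i)$;
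- for each label $S$, nonempty finite indexed sets of vectors $V_S$ and $U_S$.

The *floor* of block $b$ is the function $3\gamma\|x_b\|$. Its *pieces* are the functions
$$6\gamma|\langle q_S,y_b\rangle|+\langle\kappa+v,z_b\rangle,\qquad S\text{ a label},\quad v\in V_S.$$
Let $H(x)$ be the maximum of all floors and pieces of all blocks. The scenario $\omega=(b,i)$ is uniform on $\{1,\dots,B\}\times\{1,\dots,M\}$, and
$$10F(x,(b,i))=-7\langle\mu+\zeta_i,y_b\rangle+\max\{H(x),P_{b,i}(x)\},\tag{4}$$
where the *penalty* is
$$P_{b,i}(x)=\max_{S\not\ni i}\ \max_{u\in U_S}\langle u,z_b\rangle.$$

To define $G$, we select the first maximizer in a fixed order. Floors precede pieces, and $H$ precedes $P_{b,i}$. Norms and absolute values receive the subgradient zero at zero.

The intended behavior is as follows. Progress in $y_b$ records the sample, so the only visible pieces are those labeled by the sample. These reveal $\kappa$ only through sums $\kappa+v$. An algorithm that follows $-\kappa$ then also moves in a direction penalized by every unsampled scenario of the block.

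We call the data *regular* if the following hold in every block, for all $i$, $S$, $v\in V_S$, and $u\in U_S$.

- **(R1)** $\|\mu\|$ and $\|\kappa\|$ are within $\delta\gamma$ of $\gamma$, and $\|\zeta_i\|,\|v\|,\|u\|\le1+\delta$.
- **(R2)** The vector $\gamma q_S-\mu$, the average $\bar\zeta$ of the $\zeta_i$, and the average of $V_S$ have norm at most $\delta\gamma$.
- **(R3)** $|\langle v,\kappa\rangle|$ and $|\langle u,\kappa\rangle|$ are at most $\delta\gamma\|\kappa\|$.

Let $S_b$ be the set of $i$ for which $(b,i)$ is sampled. Block $b$ is *proper* if $S_b$ is a label and none of its scenarios is sampled twice. A proper block is *exposed* at $x$ if, for some $u\in U_{S_b}$ and $\theta\in(0,1/50]$,
$$\theta\langle u,z_b\rangle\ge-\langle\kappa,z_b\rangle-\delta\gamma\|z_b\|.\tag{5}$$

**Lemma 1** *For regular data, (4) satisfies Assumption 1. If at least $4B/5$ blocks are exposed at $x\in X$, then $f(x)-f^*\ge\gamma/(60\sqrt B)$.*

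**Proof.** The linear term in (4) is 8-Lipschitz. Every floor, piece, and penalty is convex and 2-Lipschitz. This proves the first claim.

Consider the feasible point with blocks $(\mu/\|\mu\|,-\kappa/\|\kappa\|)/\sqrt{2B}$. In units of $\gamma/\sqrt{2B}$, each floor equals $3\sqrt2$, each piece is at most $5+14\delta$, and each penalty is at most $\delta$. The expected linear term is at most $-7+14\delta$. Thus
$$10f^*\le-1.39\,\gamma/\sqrt B.\tag{6}$$

At the given point $x$, we have $10f(x)=\mathbb E\psi(b,i)$, where
$$\psi(b,i)=-7\langle\mu+\bar\zeta,y_b\rangle+\max\{H(x),P_{b,i}(x)\}.$$
Averaging the pieces of any one label in block $b$ gives
$$H(x)\ge6\langle\mu,y_b\rangle+\langle\kappa,z_b\rangle-7\delta\gamma\|x_b\|.$$
Hence every scenario satisfies
$$\psi(b,i)\ge-\langle\mu,y_b\rangle+\langle\kappa,z_b\rangle-14\delta\gamma\|x_b\|\ge-1.43\,\gamma\|x_b\|.$$

If $b$ is exposed and $i\notin S_b$, then $P_{b,i}(x)\ge\langle u,z_b\rangle$ for the vector $u$ in (5). Using $\max\{H,P\}\ge(H+\theta P)/(1+\theta)$, we obtain
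$$\psi(b,i)\ge-\Big(7-\frac6{1+\theta}\Big)\langle\mu,y_b\rangle-15\delta\gamma\|x_b\|\ge-1.14\,\gamma\|x_b\|.$$
These scenarios have total probability at least $4/5-m/M\ge3/4$. Since the average of $\|x_b\|^2$ is at most $1/B$, the Cauchy–Schwarz inequality gives
$$10f(x)\ge-\big(\tfrac34(1.14)^2+\tfrac14(1.43)^2\big)^{1/2}\gamma/\sqrt B\ge-1.22\,\gamma/\sqrt B.$$
Together with (6), this proves the second claim. □

We next reduce the analysis to one proper block $b$. In the *reduced run* for $b$, the algorithm receives answers from a modified sample average. We delete the pieces of block $b$ with labels other than $S_b$, and we delete the penalties $P_{b,i}$. All other blocks are unchanged.

A *hit* is an iteration at which the selected maximizer in $H$ is a piece of block $b$. A query is *early* if at most $J$ hits precede it. We seek two properties of the reduced run.

- **(a)** At every early query, each deleted piece is at most the floor of block $b$ or strictly below a retained piece. Also, $\langle u,z_b\rangle\le3\gamma\|x_b\|$ for all $u\in U_{S'}$ with $S'\ne S_b$.
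- **(b)** If there are at most $J$ hits, block $b$ is exposed at the output.

**Lemma 2** *Fix an algorithm. Let the data be random, independent across blocks, independent of the sample and seed, and regular with probability at least $0.9$. Suppose that, for each $b$, properties (a) and (b) hold with probability at least $0.999$, conditionally on the seed, the other blocks' data, and any sample for which $b$ is proper. Then the algorithm has expected gap at least $\varepsilon/2000$ on some instance.*

**Proof.** A given block contains a repeated scenario with probability at most $m^2/(2M)=1/200$. By Chebyshev's inequality, its sample size falls outside $[w/2,2w]$ with probability at most $4/w$. It is therefore proper and satisfies (a) and (b) with probability at least $0.99$. By Markov's inequality, with probability at least $0.9$ this holds for all but at most $B/10$ blocks.

In the actual run, each iteration is a hit for at most one block. At most $n/J\le B/10$ blocks thus receive more than $J$ hits.

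Consider a block outside both exceptional sets. Its reduced run coincides with the actual run, by induction on the iterations. Indeed, while the runs agree, the next query is early. Property (a) and the selection order then give the same maximizer in $H$. For $i\in S_b$, the penalty $P_{b,i}$ involves only labels other than $S_b$, so it does not exceed $H$. The answers therefore agree. By (b), the block is exposed at the actual output.

With probability at least $0.8$, the data are regular and at least $4B/5$ blocks are exposed. For some regular realization of the data, the latter event has conditional probability at least $0.8$. Lemma 1 and (2) complete the proof. □

## 5 Arbitrary Optimization Algorithm

An arbitrary algorithm can perturb its queries to search for other labels. We counter this in two ways. Gaussian vectors $\zeta_i$ make the record of the sample resistant to perturbation, as in the tracing arguments of [7]. We also give each label a very large number of Gaussian pieces. Their maximum fluctuates much less than a single piece does, so even a weak record selects the correct label.

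**Proposition 2** *Under Assumptions 1 and 2, suppose that (1) holds and $d\ge C_0(nm)^2\varepsilon^6\log(nm)$. Then $\mathcal E(n,m,d)\ge\varepsilon/2000$.*

**Proof.** Let $Q$ be the standard normal upper tail function. Set
$$D=\lceil10^8Lw^2/\gamma^2\rceil,\qquad \Lambda=\delta^2\gamma^2D,\qquad t=\sqrt{\Lambda/(20J)},\qquad N=\lceil2D/Q(t)\rceil.$$
By (2), $2BD\le CLm^2/(B\gamma^2)\le CL(nm)^2\varepsilon^6$. This is at most $d$ for large $C_0$. We also have
$$\Lambda\ge100Lw^2,\qquad 4w\gamma\sqrt{2L/D}\le\delta,\qquad t\sqrt D\ge27Lw^2\gamma.\tag{7}$$
For the last inequality, note that $t\sqrt D=100\delta\gamma^3D/\sqrt{20}$. For large $C_0$, (3) gives $D\le nm^4$ and hence $nDM\le(nm)^7$.

Writing $Q(t)$ as an integral of the shifted normal density shows that
$$Q(t)\ge e^{-t^2}/3,\qquad Q(t+h)\le e^{-th}Q(t)\quad(h\ge0).$$
Thus $NQ(t)\le3D$ and $nN+1\le e^{t^2+L}$. By (3) and (7),
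$$K:=B(n+1)e^{wL}(nN+1)^J\le e^{\Lambda/10}.\tag{8}$$

*The data.* Call a vector *Gaussian of size $s$* if its law is $N(0,s^2I/D)$. For such a vector $g$ and an independent vector $z$, the chi-square and normal tail bounds give
$$\mathbb P\big(|\|g\|-s|>\delta s\big)\le2e^{-\Lambda/2},\qquad \mathbb P\big(|\langle g,z\rangle|>\delta\gamma s\|z\|\big)\le2e^{-\Lambda/2}.\tag{9}$$

In each block, take $\mu$ and $\kappa$ Gaussian of size $\gamma$. Take all $\zeta_i$ and $v_{S,a}$, $a=1,\dots,N$, Gaussian of size one. All these vectors are independent. Define
$$q_S=\frac{\sum_{i\in S}(\mu+\zeta_i)}{\sqrt{|S|^2\gamma^2+|S|}},\qquad V_S=\{v_{S,a}\}_{a\le N},\qquad U_S=\Big\{-J^{-1/2}\sum_{a\in A}v_{S,a}:\ |A|=J\Big\}.$$

Each vector in $U_S$ is Gaussian of size one. The vectors in (R2) are Gaussian of size at most $|S|^{-1/2}$, $M^{-1/2}$, and $N^{-1/2}$, respectively. These sizes are at most $\delta\gamma/2$ by (3). Regularity therefore fails only if one of at most $CK$ events of the form (9) occurs. By (8), this has probability at most $Ce^{-2\Lambda/5}$.

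Now fix a proper block $b$ and condition as in Lemma 2. Write $S=S_b$ and $v_a=v_{S,a}$. We use $(y,z)$ for block $b$ of the point under consideration.

*The retained pieces.* A *record* is a sequence in $\{0,1,\dots,N\}^n$ with at most $J$ nonzero entries. There are at most $(nN+1)^J$ records.

Each fixed record defines a simulated run of the modified program. If its $j$th entry is $a\ne0$, we answer query $j$ with $H$ replaced by the retained piece containing $v_a$. If the entry is zero, we omit all pieces of block $b$ from $H$. The simulation depends on this block's data only through $q_S$ and the vectors $\kappa+v_a$ named in the record.

Every early query of the reduced run is a query of some simulation. If the reduced run has at most $J$ hits, its output is also the output of a simulation.

For a fixed record, the simulated queries are independent of at least $N-J\ge N/2$ of the vectors $v_a$. At any one of these queries,
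$$\max_a\langle v_a,z\rangle\ge t\|z\|/\sqrt D\tag{10}$$
fails with probability at most $(1-Q(t))^{N/2}\le e^{-D}$. Hence (10) holds at every early query, except with probability $Ke^{-D}$.

Next, for each record fix a set $A$ of $J$ indices containing its nonzero entries. Put
$$W=\gamma^2\sum_{a\in A}v_a-\kappa.$$
For $a\in A$, the covariance of $W$ and $\kappa+v_a$ is zero. These vectors are jointly Gaussian, so $W$ is independent of the simulated output. Its size is $(\gamma^4J+\gamma^2)^{1/2}\le1$.

By (9), except with probability $2Ke^{-\Lambda/2}$, every simulated output satisfies $|\langle W,z\rangle|\le\delta\gamma\|z\|$ for its own $W$. This implies (5) with $u=-J^{-1/2}\sum_{a\in A}v_a$ and $\theta=\gamma^2\sqrt J=1/100$. Property (b) follows.

*The deleted pieces.* Let $S'\ne S$ be a label and put $k=|S\triangle S'|$. In terms of the independent vectors $\mu/\gamma,\zeta_1,\dots,\zeta_M$, the coefficient vector of $q_S$ is the normalization of $(\gamma,\mathbf 1_S/|S|)$. The latter vector has squared norm at most $2\gamma^2$.

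Let $\rho\ge0$ and $s$ be the cosine and sine of the angle between the coefficient vectors for $S$ and $S'$. Lagrange's identity gives
$$s^2\ge\frac{\gamma^2\big\|\mathbf 1_S/|S|-\mathbf 1_{S'}/|S'|\big\|^2}{4\gamma^4}\ge\frac{k}{16w^2\gamma^2}.\tag{11}$$
Moreover, $q_{S'}=\rho q_S+s\xi$, where $\xi$ is Gaussian of size one and independent of $q_S$.

The reduced run is independent of $\xi$ and of the vectors $v_{S',a}$. At any one of its queries, the inequalities
$$|\langle\xi,y\rangle|\le\sqrt{2kL/D}\,\|y\|,\qquad \max_a\langle v_{S',a},z\rangle\le\Big(t+\frac{kL}t\Big)\frac{\|z\|}{\sqrt D}\tag{12}$$
fail with probability at most $(2+3D)e^{-kL}$. At most $M^k$ labels are at distance $k$ from $S$. Summing over labels and queries bounds the total failure probability by $10nDMe^{-L}\le10(nm)^{-3}$.

By independence, (8), and (9), we may further assume that $\|\kappa\|\le(1+\delta)\gamma$ and that every query satisfies
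$$\langle g,z\rangle\le\delta\gamma\|z\|\qquad\text{for all }g\in V_{S'}\cup U_{S'},\ S'\ne S.\tag{13}$$
This excludes an event of probability at most $Ce^{-2\Lambda/5}$. Inequality (13) proves the penalty condition in (a).

Consider an early query. By (7), (11), and (12),
$$|\langle q_{S'},y\rangle|\le\rho|\langle q_S,y\rangle|+\delta s^2\|x_b\|.$$
If $|\langle q_S,y\rangle|\le\|x_b\|/4$, then (13) bounds every piece labeled $S'$ by $(2.5+8\delta)\gamma\|x_b\|$. This is at most the floor.

Otherwise, $x_b\ne0$. Since $1-\rho\ge s^2/2$,
$$6\gamma\big(|\langle q_S,y\rangle|-|\langle q_{S'},y\rangle|\big)\ge\frac{6\gamma s^2}{10}\|x_b\|>\frac{k\|x_b\|}{27w^2\gamma}\ge\frac{kL\|z\|}{t\sqrt D}.$$
Together with (10) and (12), this places every piece labeled $S'$ strictly below a retained piece. Property (a) follows.

For large $C_0$, the exceptional probabilities sum to less than $0.001$. Lemma 2 applies. □

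The dimension requirement in Proposition 2 involves $n$ and $m$ only through their product. This lets us treat all allocations of the budget.

**Theorem 2** *Under Assumptions 1 and 2, for all $c\ge2$ and $d\ge1$,*
$$\frac{r(c,d)}{C(\log c)^{1/6}}\le\mathcal E(c,d)\le C\,r(c,d)\sqrt{\log c}.$$

**Proof.** The upper bound is in Theorem 1. For the lower bound, let $nm\le c$ and $\varepsilon=r(c,d)/(C_0\log c)^{1/6}$. Then
$$c\varepsilon^2\le d,\qquad c\varepsilon^6\le1,\qquad C_0c^2\varepsilon^6\log c\le d.$$

If $m<C_0\varepsilon^{-2}$, the first bound in Proposition 1 gives $\mathcal E(n,m,d)\ge\varepsilon/C$. Otherwise,
$$n\le c\varepsilon^2/C_0\le\min\{d,\varepsilon^{-4}\}/C_0.$$
If now $n<C_0\varepsilon^{-2}$, the second bound in Proposition 1 gives the same conclusion. In the remaining case, (1) holds and Proposition 2 applies. □

To interpret the theorem, let $d=\lceil c^a\rceil$ with $a\ge0$ fixed. Up to logarithms, the rate $c^{-1/4}$ that [16] obtains for the optimal value can be guaranteed for the decision exactly when $a\le1/2$. For $1/2\le a\le1$, the best exponent is $(2-a)/6$. It reaches $1/6$ when the dimension equals the budget and remains there.

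## 6 Span Optimization Algorithm

The policy for the middle regime leaves the span of the subgradients. We now show that this is necessary. A span algorithm cannot perturb the record of the sample, so smaller blocks suffice.

**Theorem 3** *Under Assumptions 1 and 2, for all $c\ge2$ and $d\ge1$,*
$$\frac{r_{\rm span}(c,d)}{C\sqrt{\log c}}\le\mathcal E_{\rm span}(c,d)\le C\,r_{\rm span}(c,d)\sqrt{\log c}.$$

**Proof.** The upper bound is in Theorem 1. Let $nm\le c$ and $\varepsilon=r_{\rm span}(c,d)/\sqrt{C_0\log c}$. As in the proof of Theorem 2, Proposition 1 settles every case in which (1) fails.

Assume (1) and put $D=\lceil10^8Lw/\gamma^2\rceil$. By (2), $2BD\le CLnm\varepsilon^2\le d$ for large $C_0$. Let $T=J+1$ and $D_0=\lceil D/(3T)\rceil$. By (3), $D_0\ge2$ and $1+T(D_0+1)\le D$.

In each block, let $\mu=\gamma e_1$ and $\zeta_i=\alpha_ie_2$. Here $e_1,e_2$ are coordinate vectors, and the $\alpha_i\in(0,\delta\gamma)$ are linearly independent over the rationals. Normalize every $q_S$ to unit length. Distinct labels then have nonparallel vectors $q_S$.

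Choose a fixed $\kappa$ of norm $\gamma$. In its orthogonal complement, choose $T$ mutually orthogonal copies of $\mathbb R\times\mathbb R^{D_0}$. Let the $\sigma_{S,a}$ be independent uniform unit vectors in $\mathbb R^{D_0}$, independently across blocks. With a subscript indicating the copy, set
$$v_{S,a}=\frac{(1,\sigma_{S,a})_a}{\sqrt2},\qquad u_S=-\frac1{\sqrt T}\sum_{a=1}^T(0,\sigma_{S,a})_a.$$
Take $V_S=\{v_{S,a}\}_{a\le T}$ and $U_S=\{u_S\}$. These data are regular. In particular, the average of $V_S$ has norm $T^{-1/2}\le100\gamma^2\le\delta\gamma$.

Fix a span algorithm and a proper block $b$, and write $S=S_b$. In the reduced run, induction shows that $y_b$ is a multiple of $q_S$ and that $z_b$ is a combination of the vectors $\kappa+v_{S,a}$ from earlier hits. The floor preserves this property because its subgradient is a multiple of $x_b$. Thus every early query has
$$z_b=\sum_{a=1}^T\lambda_a(\kappa+v_{S,a}),\qquad\text{with some }\lambda_a=0.\tag{14}$$
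The same holds for the output if there are at most $J$ hits.

From (14),
$$\langle\kappa,z_b\rangle=\gamma^2\sum_a\lambda_a,\qquad \langle u_S,z_b\rangle=-\frac1{\sqrt{2T}}\sum_a\lambda_a.$$
This proves (b), with $\theta=\gamma^2\sqrt{2T}\le1/50$.

For (a), we have $\langle v_{S,a},z_b\rangle=\lambda_a$ and $\max_a\lambda_a\ge0$. For $S'\ne S$,
$$\langle v_{S',a},z_b\rangle=\l_a\,\frac{1+\langle\sigma_{S',a},\sigma_{S,a}\rangle}{2}\Bigg|_{\l_a=\lambda_a},$$
and the fraction lies in $[0,1)$ almost surely. There are three cases for the deleted piece indexed by $(S',a)$.

- If $y_b\ne0$, its first term is strictly smaller than that of label $S$. Its second term is no larger than that of the best retained piece.
- If $y_b=0$ and $\lambda_a>0$, it is strictly below the retained piece $(S,a)$.
- If $y_b=0$ and $\lambda_a\le0$, it is at most $\langle\kappa,z_b\rangle$, which is at most the floor.

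Finally, the reduced run is independent of $u_{S'}$. A uniform unit vector $\sigma\in\mathbb R^{D_0}$ satisfies $\mathbb E\exp\langle\sigma,h\rangle\le\exp(\|h\|^2/(2D_0))$. At each query, a Chernoff bound therefore gives
$$\mathbb P\big(\langle u_{S'},z_b\rangle>\delta\gamma\|z_b\|\big)\le\exp(-\delta^2\gamma^2TD_0/2)\le e^{-16wL}.$$
Summing over $n$ queries and at most $e^{wL}$ labels shows that (a) holds with probability at least $0.999$. Lemma 2 completes the proof. □

For $d=\lceil c^a\rceil$ with $1/2<a<1$, every span algorithm is worse than the policy of Theorem 1(ii) by a power of $c$ in the worst case, whatever allocation it uses. The difference is largest at $a=2/3$, where the rates are $c^{-1/6}$ and $c^{-2/9}$ up to logarithms. Injected noise does not help in the exponential dimension of [1], but it does help here.

## 7 Conclusions

We have determined, up to logarithmic factors, the minimax budget rate of single-sample SAA for convex Lipschitz programs on the Euclidean unit ball, with access only to values and subgradients of the sample average. Equivalently, accuracy $\varepsilon$ costs
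$$\min\{d\,\varepsilon^{-2},\ \sqrt d\,\varepsilon^{-3},\ \varepsilon^{-6}\}$$
scenario evaluations, up to logarithms. For span algorithms, the middle term disappears.

The bounds concern the worst case and do not count arithmetic performed between evaluations. We do not claim that the displayed allocations are the only optimal ones. We also leave open the rate of deterministic algorithms that depart from the span. It lies between the rates of Theorems 2 and 3.

## References

[1] I. Amir, Y. Carmon, T. Koren, and R. Livni. Never go full batch (in stochastic convex optimization). *NeurIPS*, 2021. arXiv:2107.00469.

[2] R. Bassily, V. Feldman, C. Guzmán, and K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. *NeurIPS*, 2020.

[3] R. Bassily, A. Smith, and A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. *FOCS*, 2014.

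[4] S. Bubeck. Convex optimization: Algorithms and complexity. *Foundations and Trends in Machine Learning*, 8:231–357, 2015.

[5] T. Burla and R. Livni. All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension. arXiv:2602.08350, 2026.

[6] D. Carmon, R. Livni, and A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398, 2023.

[7] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.

[8] V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

[9] A. Garg, R. Kothari, P. Netrapalli, and S. Sherif. No quantum speedup over gradient descent for non-smooth convex optimization. *ITCS*, 2021.

[10] R. Livni. The sample complexity of gradient descent in stochastic convex optimization. arXiv:2404.04931, 2024.

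[11] I. Mironov. Rényi differential privacy. *IEEE Computer Security Foundations Symposium*, 2017.

[12] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optimization*, 19:1574–1609, 2009.

[13] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[14] R. Pasupathy. On choosing parameters in retrospective-approximation algorithms for stochastic root finding and simulation optimization. *Operations Research*, 58:889–901, 2010.

[15] R. Pasupathy, P. Glynn, S. Ghosh, and F. S. Hashemi. On sampling rates in simulation-based recursions. *SIAM J. Optimization*, 28:45–73, 2018.

[16] J. O. Royset and R. Szechtman. Optimal budget allocation for sample average approximation. Preprint, 2011. Revised version in *Operations Research*, 61:762–776, 2013.

[17] M. Schliserman, U. Sherman, and T. Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. arXiv:2401.12058, 2024.

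[18] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *J. Machine Learning Research*, 11:2635–2670, 2010.

[19] A. Shapiro, D. Dentcheva, and A. Ruszczyński. *Lectures on Stochastic Programming: Modeling and Theory*. SIAM, 2009.
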